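# How Much Can Random Shuffling Accelerate? Exact Limits for the Spiked Leading Eigenvector Problem with Limited Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Random shuffling is believed to accelerate stochastic Riemannian optimization, but the evidence concerns particular update rules. We compare data orders by the best that any algorithm with limited memory can do with them. Our setting is the leading eigenvector problem for $N\sim\alpha d$ samples from a rank-one spiked Gaussian in dimension $d\to\infty$. An algorithm keeps $d^{2-\chi}$ bits for a fixed $\chi\in(0,1)$, reads samples in any data-independent order, and starts from an observation of the spike in Gaussian noise.

For a bounded number of epochs we determine the best possible correlation with the spike. It depends on the order only through the times at which samples were last read, and it is approached with $O(d\log d)$ bits. Above the spectral threshold, this gives the leading constant in the number of epochs needed to go from a weak initial point to high accuracy. Reshuffling is strictly faster than sampling with replacement, by a factor that tends to $e-1$ at the threshold and can be arbitrarily large for strong signals. Shuffling only once is strictly faster again. Without an informative initial point, every data-independent order needs $\Omega(\log d/\log\log d)$ epochs.

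## 1 Introduction

Principal component analysis is the standard test problem of Riemannian optimization. Large instances are solved by methods that store a few vectors and read each sample several times, often on many workers. Such a method must choose a data order. It can sample with replacement (WR), reshuffle in every epoch (RR), or shuffle once and reuse the permutation (SO).

[Xian and Huang] proved that centralized and decentralized Riemannian SGD with reshuffling finds an $\epsilon$-stationary point on the Stiefel manifold with $O(\sqrt N\epsilon^{-3})$ gradients. They also observed a speedup on the leading eigenvector problem. This leaves a basic question open. Is shuffled data more useful in itself, or does it only suit SGD? An answer requires lower bounds for all algorithms that are exact enough to separate the orders.

We answer this question for the problem

$$\min_{\|x\|=1}\ -\frac1{2N}\sum_{i=1}^N\langle a_i,x\rangle^2,\qquad a_i\sim\mathcal N(0,I_d+\beta uu^T), \tag{1}$$

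where $u$ is an unknown unit vector and $N/d\to\alpha$. We write $x^*$ for a minimizer and put $\rho=\alpha\beta^2$. The algorithm receives an initial point

$$y=\sqrt{s_0d}\,u+g,\qquad g\sim\mathcal N(0,I_d), \tag{2}$$

whose squared cosine with $u$ tends to $s_0/(1+s_0)$. It keeps at most $d^{2-\chi}$ bits between reads, and its order does not depend on the data. Its computation is otherwise unrestricted. In this model our contributions are the following.

- **The optimal accuracy of every order.** For a bounded number of epochs, the best squared correlation with $u$ is given by a scalar recursion (Theorems 1 and 2). A method with $O(d\log d)$ bits comes arbitrarily close to it, on one machine or on a fixed network.
- **The exact gain from shuffling.** For $\rho>1$, in the limit of a weak initial point and high accuracy, we find the optimal number of epochs for WR, RR and SO, including the leading constant (Theorem 3). SO is strictly fastest and WR is strictly slowest.
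- **A limit for cold starts.** If $s_0=0$, every order needs $\Omega(\log d/\log\log d)$ epochs (Theorem 4).

## 2 Preliminary

### 2.1 The Leading Eigenvector Problem

Let $A$ have rows $a_i^T$. If $\rho>1$, then in probability

$$\lambda_2(A^TA/d)\to(1+\sqrt\alpha)^2,\qquad \langle x^*,u\rangle^2\to q_\infty:=\frac{\rho-1}{\rho+\beta}, \tag{3}$$

and the top eigenvalue has a strictly larger limit [Paul, 2007; Benaych-Georges and Nadakuditi, 2012]. Streaming methods with nearly linear memory are analyzed in [Mitliagkas *et al.*, 2013; Jain *et al.*, 2016].

Approximate message passing (AMP) for rank-one estimation was analyzed by [Rangan and Fletcher, 2012]. The closest precedent for our result is [Celentano *et al.*, 2020]. They show that AMP is optimal among methods that alternate products with the whole data matrix and coordinatewise maps.

### 2.2 Memory Lower Bounds

Multi-pass lower bounds usually divide the stream among players who own disjoint samples. Given the hidden parameter, the players' inputs then stay independent after conditioning on their messages. Reshuffling destroys this property, because each epoch groups the samples differently.

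We recover independence locally. Samples that always fall in the same time blocks form a *class*, and we reveal the few other samples that ever share a block with that class. Freezing variables in this way comes from the theory of oblivious branching programs [Alon and Maass, 1988]. Here the signal is spread over all classes, so the new difficulty is to add their contributions without losing even a constant factor.

We borrow three further ideas. Score functions were used for communication bounds by [Barnes *et al.*, 2020]. Mixing two orthogonal representations of one quantity follows [Blachman, 1965]. Our use of posterior samples is related to the pinning argument of [Montanari, 2008].

### 2.3 Random Shuffling

Known comparisons of orders fix the update rule, usually SGD [Safran and Shamir, 2020; Mishchenko *et al.*, 2020; Liu, 2026]. Our comparison uses a sequence attached to the order alone.

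An *order* is a list $\pi_1,\dots,\pi_M$ of sample indices, and $N$ reads make one epoch. Let $t_i(t)$ be the last time $t'\le t$ with $\pi_{t'}=i$, or $0$ if there is none. Starting from $s_0$, define

$$s_t=s_0+\frac\rho N\sum_{i:\,t_i(t)\ge1}\varphi\big(s_{t_i(t)-1}\big),\qquad \varphi(s)=\frac{s}{1+(1+\beta)s}. \tag{4}$$

Each sample thus contributes according to what was known when it was last read. The function $\varphi$ is increasing, concave and 1-Lipschitz, and it is bounded by 1. Induction gives $0\le s_t-s_{t-1}\le\rho/N$.

## 3 Algorithms

### 3.1 Centralized Algorithm

Algorithm 1 is AMP in which only the samples currently being read are refreshed. Related schedules appear in [Manoel *et al.*, 2017]. Its role here is to show that our lower bound is exact. The order is cut into $L$ blocks of $b$ reads, of which the last may be shorter.

**Algorithm 1** Incremental Message Passing

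**Input:** $y$, $s_0$, $\beta$, $\rho$, the order, and the block length $b$.

1. Set $x_0=\sqrt{s_0}\,y$, $\hat s_0=s_0$, $z=0$, and $\theta_i=\tau_i=0$ for all $i$.
2. For $\ell=1,\dots,L$, put $\lambda_\ell=\beta/(1+(1+\beta)\hat s_{\ell-1})$ and do the following.
   - *Workers.* For each distinct sample $i$ in block $\ell$, compute $\theta'=\lambda_\ell(\langle a_i,x_{\ell-1}\rangle/\sqrt d-\theta_i)$. Add $(\theta'-\theta_i)a_i/\sqrt d$ to $z$. Set $\theta_i=\theta'$ and $\tau_i=\ell$.
   - *Server.* Collect the additions to $z$ and broadcast
   $$x_\ell=x_0+z-\frac1d\sum_{i:\,\tau_i\ge1}\lambda_{\tau_i}x_{\tau_i-1},\qquad \hat s_\ell=s_0+\frac\rho N\sum_{i:\,\tau_i\ge1}\varphi(\hat s_{\tau_i-1}).$$
3. Output $\hat x=x_L/\|x_L\|$.

### 3.2 Decentralized Algorithm

Consider a fixed connected network. Each worker stores $\theta_i$ for its own samples. After each block, the workers flood their additions to $z$ through the network, and each performs the server step. The iterates are unchanged. The number of communication rounds per block is the diameter of the network.

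## 4 Convergence Analysis

### 4.1 Arbitrary Orders

All parameters are fixed as $d\to\infty$ unless stated otherwise. Proofs are in the appendices.

**Assumption 1.** *(Spiked Data) The vector $u$ is uniform on the unit sphere. Given $u$, the samples in (1) are independent. Moreover $\beta>0$ and $N/d\to\alpha>0$.*

**Assumption 2.** *(Initial Point) The point $y$ is given by (2), with $s_0\in[0,1]$ and $g$ independent of $(u,A)$.*

**Assumption 3.** *(Data-Independent Order) The order and the algorithm's random seed are jointly independent of $(u,A,y)$.*

**Assumption 4.** *(Limited Memory) The state has $S\le d^{2-\chi}$ bits, where $\chi\in(0,1)$. At time $t$ it is replaced by any measurable function of itself, $a_{\pi_t}$, $y$, the order and the seed. The output $\hat x$ is a unit vector determined by the final state, $y$, the order and the seed.*

A read reveals the whole sample, so it is at least as strong as a stochastic gradient call. A distributed method is covered if the total memory of its nodes is at most $S$, even with free communication. This includes the three algorithms of [Xian and Huang] applied to (1), with a fixed number of workers and $d^{o(1)}$ bits per number.

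**Theorem 1.** *Under Assumptions 1–4, let $M\le TN$ for a fixed $T$. Then, uniformly over orders and algorithms,*

$$\mathbb E\langle\hat x,u\rangle^2\le\mathbb E\,\frac{s_M}{1+s_M}+o(1).$$

**Theorem 2.** *Under Assumptions 1–3, let $s_0>0$ and $M\le TN$ for a fixed $T$. Fix $h\in(0,1]$. Algorithm 1 with $b=\lceil hN\rceil$ can be run with $O(d\log d)$ bits, and it satisfies*

$$\mathbb E\langle\hat x,u\rangle^2\ge\mathbb E\,\frac{s_M}{1+s_M}-\rho^2e^{\rho T}h-o(1).$$

**Remark 1.** The positive times $t_i(t)$ are distinct, and a cyclic order makes them as recent as possible. Since $s_t$ is nondecreasing, induction shows that a cyclic order maximizes every $s_t$. Thus SO is optimal among all data-independent orders.

### 4.2 WR, RR and SO

Measure time in epochs. Let $k(t,\tau)$ be the limiting probability that a sample read at time $\tau$ is not read again by time $t$. For $\tau\le t$,

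$$k_{\rm WR}=e^{-(t-\tau)},\qquad k_{\rm SO}=\mathbf 1\{\tau\ge t-1\},$$

$$k_{\rm RR}=\mathbf 1\{\tau\ge\lfloor t\rfloor\}+(1-t+\lfloor t\rfloor)\,\mathbf 1\{\lfloor t\rfloor-1\le\tau<\lfloor t\rfloor\}.$$

For $a>0$ with $a\ne1$, define the rates

$$\Lambda_{\rm WR}(a)=a-1,\qquad \Lambda_{\rm RR}(a)=\ln\frac{1+(a-1)e^a}{a},$$

and let $\Lambda_{\rm SO}(a)$ be the nonzero root of $\Lambda=a(1-e^{-\Lambda})$.

For each order, let $T^*(\varepsilon,s_0)$ be the infimum of those $T$ for which some sequence of algorithms satisfying Assumption 4, with $\lfloor TN\rfloor$ reads, achieves $\liminf_d\mathbb E\langle\hat x,x^*\rangle^2\ge1-\varepsilon$.

**Theorem 3.** *Under Assumptions 1–4, let the order be WR, RR or SO.*

*(a) For each fixed $t$, $s_{\lfloor tN\rfloor}$ converges in probability to the solution of*

$$s(t)=s_0+\rho\int_0^tk(t,\tau)\,\varphi(s(\tau))\,d\tau. \tag{5}$$

*(b) Let $\rho>1$. As $\varepsilon\to0$ with $0<s_0\le\varepsilon^3$,*

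$$T^*(\varepsilon,s_0)=(1+o(1))\left[\frac{\ln(1/s_0)}{\Lambda(\rho)}+\frac{\ln(1/\varepsilon)}{|\Lambda(1/\rho)|}\right].$$

*(c) For every $a\ne1$, $\ |\Lambda_{\rm WR}(a)|<|\Lambda_{\rm RR}(a)|<|\Lambda_{\rm SO}(a)|$.*

**Remark 2.** The slopes of the three rates at $a=1$ are $1$, $e-1$ and $2$. As $\rho\downarrow1$, the speedups of RR and SO over WR therefore tend to $e-1$ and $2$. As $\rho\to\infty$, we have $|\Lambda_{\rm RR}(1/\rho)|=\ln(2\rho)+o(1)$, while $|\Lambda_{\rm WR}(1/\rho)|<1$. With $s_0=\varepsilon^3$, the speedup of RR then grows like $\ln\rho$.

**Remark 3.** Suppose a fixed number $n$ of workers hold equal shards and apply WR, RR or SO locally. Interleaving their reads gives the same kernels $k$. The optimal number of parallel steps is thus asymptotically $T^*N/n$, so local shuffling loses nothing against global shuffling.

The last theorem treats a start with no information.

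**Theorem 4.** *Under Assumptions 1–4, let $s_0=0$. There is $c_0=c_0(\alpha,\beta,\chi)>0$ such that, for all large $d$,*

$$M\le c_0N\frac{\ln d}{\ln\ln d}\quad\Longrightarrow\quad\mathbb E\langle\hat x,u\rangle^2\le d^{-\chi/20}.$$

*If $\rho>1$, the same condition gives $\mathbb E\langle\hat x,x^*\rangle^2\to0$.*

**Remark 4.** For $\rho>1$, the power method succeeds in $O(\log d)$ epochs of RR or SO. Theorem 4 is therefore tight up to the factor $\ln\ln d$, which we have not removed.

### 4.3 Comparisons with Related Works

Table 1 evaluates the formulas of Theorem 3. Larger values mean fewer epochs.

| Order | $\Lambda(2)$ | $-\Lambda(1/2)$ | $\Lambda(10)$ | $-\Lambda(1/10)$ |
|---|---|---|---|---|
| WR | 1.00 | 0.50 | 9.00 | 0.90 |
| RR | 1.43 | 1.05 | 9.89 | 2.93 |
| SO | 1.59 | 1.26 | 10.00 | 3.61 |

Table 1: Optimal rates per epoch in the initial and final phases, for $\rho=2$ and $\rho=10$.

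The upper bounds of [Xian and Huang] cover general smooth objectives but one family of updates. Our results cover one statistical model but all updates, and they are two-sided.

Earlier eigenvector lower bounds restrict the algorithm to matrix-vector products [Simchowitz *et al.*, 2018], to linear measurements [Kacham and Woodruff, 2023], or to first-order iterations [Celentano *et al.*, 2020]. The memory bounds of [Price and Xun, 2024] and [Kacham and Woodruff, 2024] concern a single pass over worst-case data. [Garg *et al.*, 2026] treat several passes for sparse PCA in the standard streaming model. We know of no earlier memory lower bound for (1) that lets the order change between epochs.

## 5 Conclusion

For spiked Gaussian data and $d^{2-\chi}$ bits of memory, recursion (4) determines the value of any data-independent order over a bounded number of epochs. Reshuffling gives an advantage over sampling with replacement that no choice of update rule removes, and reusing one permutation is better still. Data-dependent orders, higher rank, and the exact cold-start complexity of RR are not settled here.

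## References

[Alon and Maass, 1988] N. Alon and W. Maass. Meanders and their applications in lower bounds arguments. *J. Comput. Syst. Sci.*, 37, 1988.

[Barnes *et al.*, 2020] L. P. Barnes, Y. Han, and A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. *JMLR*, 21, 2020.

[Bayati and Montanari, 2011] M. Bayati and A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inf. Theory*, 57, 2011.

[Benaych-Georges and Nadakuditi, 2012] F. Benaych-Georges and R. R. Nadakuditi. The singular values and vectors of low rank perturbations of large rectangular random matrices. *J. Multivariate Anal.*, 111, 2012.

[Blachman, 1965] N. Blachman. The convolution inequality for entropy powers. *IEEE Trans. Inf. Theory*, 11, 1965.

[Celentano *et al.*, 2020] M. Celentano, A. Montanari, and Y. Wu. The estimation error of general first order methods. *COLT*, 2020.

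[Chen *et al.*, 2012] R. Y. Chen, A. Gittens, and J. A. Tropp. The masked sample covariance estimator: an analysis using matrix concentration inequalities. *Information and Inference*, 1, 2012.

[Garg *et al.*, 2026] S. Garg, J. Hastings, C. Pabbaraju, and V. Sharan. A unified approach to memory-sample tradeoffs for detecting planted structures. arXiv:2603.00770, 2026.

[Jain *et al.*, 2016] P. Jain, C. Jin, S. M. Kakade, P. Netrapalli, and A. Sidford. Streaming PCA: matching matrix Bernstein and near-optimal finite sample guarantees for Oja's algorithm. *COLT*, 2016.

[Javanmard and Montanari, 2013] A. Javanmard and A. Montanari. State evolution for general approximate message passing algorithms, with applications to spatial coupling. *Information and Inference*, 2, 2013.

[Kacham and Woodruff, 2023] P. Kacham and D. P. Woodruff. Lower bounds on adaptive sensing for matrix recovery. arXiv:2311.17281, 2023.

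[Kacham and Woodruff, 2024] P. Kacham and D. P. Woodruff. Approximating the top eigenvector in random order streams. arXiv:2412.11963, 2024.

[Liu, 2026] Z. Liu. Random reshuffling dominates stochastic gradient descent. arXiv:2606.32005, 2026.

[Manoel *et al.*, 2017] A. Manoel, F. Krzakala, E. W. Tramel, and L. Zdeborová. Streaming Bayesian inference: theoretical limits and mini-batch approximate message-passing. *Allerton*, 2017.

[Mishchenko *et al.*, 2020] K. Mishchenko, A. Khaled, and P. Richtárik. Random reshuffling: simple analysis with vast improvements. *NeurIPS*, 2020.

[Mitliagkas *et al.*, 2013] I. Mitliagkas, C. Caramanis, and P. Jain. Memory limited, streaming PCA. *NeurIPS*, 2013.

[Montanari, 2008] A. Montanari. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*, 19, 2008.

[Paul, 2007] D. Paul. Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. *Statistica Sinica*, 17, 2007.

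[Price and Xun, 2024] E. Price and Z. Xun. Spectral guarantees for adversarial streaming PCA. *FOCS*, 2024.

[Rangan and Fletcher, 2012] S. Rangan and A. K. Fletcher. Iterative estimation of constrained rank-one matrices in noise. *ISIT*, 2012.

[Safran and Shamir, 2020] I. Safran and O. Shamir. How good is SGD with random shuffling? *COLT*, 2020.

[Simchowitz *et al.*, 2018] M. Simchowitz, A. El Alaoui, and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.

[Tropp, 2012] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 12, 2012.

[Xian and Huang] W. Xian and H. Huang. Accelerated distributed Riemannian optimization algorithms with random shuffling.

## A Proofs of Theorems 1 and 4

Condition on the order and the seed. Constants $C$ depend only on $\alpha$ and $\beta$. Fix $\delta>0$, small in terms of $\alpha,\beta$. Assume $M\le TN$ with $1\le T\le c_0\ln d/\ln\ln d$, where $c_0$ is small in terms of $\alpha,\beta,\chi,\delta$, and let $d$ be large.

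We write $\|\cdot\|$ for Euclidean and operator norms, and $\|Y\|_{L^2}^2=\mathbb E\|Y\|^2$. All vectors and matrices below have moments polynomial in $d$, so events of superpolynomially small probability contribute $o(1)$ to expectations. We use the Donsker–Varadhan inequality $\mathbb E_\mu f\le{\rm KL}(\mu\|\nu)+\ln\mathbb E_\nu e^f$ for conditional laws.

### A.1 Blocks, Classes and Scores

Set

$$b=\Big\lfloor \frac{d}{\ln^7d}\Big\rfloor,\quad K=\lfloor d^{1-\chi/10}\rfloor,\quad\gamma=\frac Kd,\quad r=\lfloor d^{1-\chi/2}\rfloor,\quad p=\Big\lceil\frac{4TN}{\delta d}\Big\rceil.$$

Cut the order into $L\le\ln^8d$ blocks of $b$ reads. Let $\Pi_\ell$ list the states at the ends of the first $\ell$ blocks. Its entropy is at most $\bar S=S\ln^8d$. Our parameters satisfy

$$r\ln d+\bar S/r+\sqrt{K\bar S/r}=o(\gamma K). \tag{6}$$

The *type* of a sample is the set of blocks that contain it. At most $\delta d/4$ samples have a type of size greater than $p$. There are at most $(L+1)^p\le d^{\chi/20}$ other types, by the choice of $c_0$. Divide the samples of each such type into *classes* of exactly $K$ samples, with fewer than $K$ left over. Let $P_0$ consist of all samples in no class. Then $|P_0|\le\delta d/2$.

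Two distinct classes are *adjacent* if some block contains both. Let $\Gamma(c)$ be the union of the classes adjacent to $c$. Then

$$|c\cup\Gamma(c)|\le\Delta:=pb\le d/\ln^6d.$$

Call $P$ *admissible* if it is a union of $P_0$ and some classes, and $|P|\le\delta d$. These are the sets that we reveal.

**Lemma 1.** *Let $\Pi$ be a finite list of discrete messages. Suppose each is a function of $E$, the earlier messages, and one of $U,V$. Then $I(U;V\mid E,\Pi)\le I(U;V\mid E)$. In particular, conditional independence is preserved.*

*Proof.* If $m$ is a function of $(U,E)$, then $I(U;V\mid E)=I(m;V\mid E)+I(U;V\mid E,m)$. Apply this, or its mirror image, to each message. ∎

**Scores.** Put $v=\sqrt d\,u$, $\kappa=\beta/(1+\beta)$ and $P_u=I-uu^T$. Let $\eta_i=\langle a_i,u\rangle$ and $z_i=P_ua_i$. Given $v$, these are independent with laws $\mathcal N(0,1+\beta)$ and $\mathcal N(0,P_u)$. The Riemannian gradients in $v$ of the log-likelihoods of $a_i$ and $y$ are

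$$\sigma_i=\kappa\eta_iz_i/\sqrt d,\qquad\sigma_0=\sqrt{s_0}\,P_ug.$$

For a set $E$ of samples, write $\sigma_E=\sum_{i\in E}\sigma_i$, and let $A_E$ be the corresponding rows of $A$.

On the sphere of radius $\sqrt d$, the field $P_uBv$ has divergence ${\rm tr}B-v^TBv$. Integrating by parts against the posterior of $v$ gives, for any matrix $B=B(A,y)$ with finite moments,

$$\mathbb E\langle Bv,\ v-\sigma_0-\sigma_{[N]}\rangle=\mathbb E\,{\rm tr}B. \tag{7}$$

With $G_E=A_E^TA_E/d$, the definitions also give

$$v-\sigma_E=\big((1+\beta|E|/d)I-\kappa G_E\big)v+\frac{\kappa\sum_{i\in E}\eta_i^2-\beta|E|}{d}\,v. \tag{8}$$

The norm of the last term has fourth moment at most $C$.

For admissible $P$, let $H_P=((1+\beta|P|/d)I-\kappa G_P)^{-1}$ if $\kappa\|G_P\|\le(1+\kappa)/2$, and let $H_P=I$ otherwise. The Gaussian operator norm bound shows that, for small $\delta$, the second case has probability at most $Ce^{-d/C}$. At most $|P|$ eigenvalues of $H_P$ exceed 1. Hence

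$$0\preceq H_P\preceq CI,\qquad{\rm tr}H_P,\ {\rm tr}H_P^2\le(1+C\delta)d,\qquad H_P(v-\sigma_P)=v+e_P, \tag{9}$$

where $\mathbb E\|e_P\|^4\le C$.

**The potential.** Let $w_P=H_P(\sigma_0+\sigma_{[N]\setminus P})$. Given $(v,A_P)$, this vector is centered with covariance at most $CI$, and $\mathbb E\|w_P\|^4\le Cd^2$. Let $\mathcal G(\ell,P)$ be generated by $(\Pi_\ell,v,y,A_P)$. Define

$$\Psi(\ell,P)=\frac1d\sup_R\mathbb E\|Rw_P\|^2\le C,$$

where $R$ ranges over $\mathcal G(\ell,P)$-measurable orthogonal projectors of rank at most $r$.

**Lemma 2.** *With $\Psi=\Psi(L,P_0)$, we have $\mathbb E\langle\hat x,u\rangle^2\le\Psi/(1+\Psi)+C/\sqrt d$.*

*Proof.* Let $\bar w=\mathbb E[w_{P_0}\mid\mathcal G(L,P_0)]$. Projecting onto $\bar w$ shows that $\mathbb E\|\bar w\|^2\le d\Psi$. Also $\mathbb E\langle\bar w,v\rangle=0$. Put $U=\mathbb E\langle\hat x,v\rangle^2$. Apply (7) with $B=H_{P_0}\hat x\hat x^T$, use (9), and add $\Psi U$ to both sides:

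$$(1+\Psi)U\le C+\mathbb E\,\langle\hat x,v\rangle\langle\hat x,\bar w+\Psi v-e_{P_0}\rangle\le C+\sqrt U\big(\sqrt{d\Psi(1+\Psi)}+C\big).$$

Solving for $\sqrt U$ proves the claim. ∎

### A.2 One Class

Fix a class $c$ and an admissible set $O\supseteq\Gamma(c)$ disjoint from $c$. Let $E=[N]\setminus(O\cup c)$. Write

$$X=A_c,\qquad\eta=Xu,\qquad Z=XP_u,\qquad\text{so that}\quad\sigma_c=\kappa Z^T\eta/\sqrt d.$$

No block meets both $c$ and $E$, so Lemma 1 applies with $X$ on one side and $A_E$ on the other.

The next lemma bounds how much of $\eta$ is known to someone who sees $X$.

**Lemma 3.** *Let $Q$ be a function of $(\Pi_\ell,y,A_O,X)$ with $0\preceq Q\preceq I_K$ and ${\rm tr}\,Q\le r$. Then*

$$\kappa^2\,\mathbb E\,\eta^TQ\eta\le K\big[(1+C\delta)\beta^2\varphi(\Psi(\ell,O))+C\gamma/\delta\big].$$

*Proof.* Write $H=H_O$, $\mathcal G=\mathcal G(\ell,O)$ and $w=H(\sigma_0+\sigma_E)=w_O-H\sigma_c$. By Lemma 1, $w$ and $X$ are independent given $\mathcal G$. Let $\bar w$ and $V$ be the conditional mean and covariance of $w$ given $\mathcal G$. Put $\zeta=X\bar w/\sqrt d$ and $\psi=\mathbb E\|\zeta\|^2/K$.

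*Step 1: a bound on $\psi$.* Obtain $V'$ from $V$ by setting its $r-1$ largest eigenvalues to zero. Then $\mathbb E\|V'\|_F^2\le\mathbb E({\rm tr}V)^2/r\le Cd^2/r$. Conditional independence gives

$$\mathbb E\|X\bar w\|^2=\mathbb E\|Xw\|^2-\mathbb E\,{\rm tr}(XVX^T)\le K\,\mathbb E\|w\|^2+CK-\mathbb E\,{\rm tr}(XV'X^T).$$

The inequality uses that $X$ and $w$ are also independent given $(v,A_O)$.

A standard normal $G$ satisfies $\ln\mathbb Ee^{-t(G^2-1)}\le t^2$ for $t\ge0$. So, for fixed $V'\succeq0$ and under the law of $X$ given $v$,

$$\ln\mathbb E\exp\big(t[K\,{\rm tr}V'-{\rm tr}(XV'X^T)]\big)\le Ct^2K\|V'\|_F^2.$$

Since $I(X;\mathcal G\mid v)\le\bar S$, Donsker–Varadhan with the best $t$ yields

$$\mathbb E[K\,{\rm tr}V'-{\rm tr}(XV'X^T)]\le Cd\sqrt{K\bar S/r}.$$

Let $R$ project onto the span of $\bar w$ and the removed eigenvectors. Then $\mathbb E\|w\|^2-\mathbb E\,{\rm tr}V'\le\mathbb E\|Rw\|^2$. Moreover $\|Rw\|_{L^2}\le\sqrt{d\Psi(\ell,O)}+C\sqrt K$. With (6), we obtain

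$$\psi\le(1+\delta)\Psi(\ell,O)+C\gamma/\delta. \tag{10}$$

*Step 2: integration by parts.* Let $\vartheta={\rm tr}(P_uH)/d\le1+C\delta$. By (9) and $X=Z+\eta u^T$,

$$\frac{XH(v-\sigma_O-\sigma_c)}{\sqrt d}=\eta+\frac{Xe_O}{\sqrt d}-\frac\kappa d\big(ZHZ^T\eta+\eta\,u^THZ^T\eta\big)=(1-\kappa\vartheta)\eta+e'.$$

Given $(\eta,v,A_O)$, the vector $ZHZ^T\eta$ has mean $d\vartheta\eta$ and total variance at most $CKd\|\eta\|^2$. The scalar $u^THZ^T\eta$ is centered with variance at most $C\|\eta\|^2$. Thus $\mathbb E\|e'\|^2\le C\gamma K$.

Apply (7) with $B=HX^TQX/d$, for which $\mathbb E\,{\rm tr}B\le Cr$. Put $U=\mathbb E\,\eta^TQ\eta\ge\mathbb E\|Q\eta\|^2$. Replacing $w$ by $\bar w$ under the expectation gives

$$(1-\kappa-C\delta)U\le Cr+\mathbb E\langle Q\eta,\zeta-e'\rangle.$$

We have $\mathbb E\langle\zeta,\eta\rangle=\mathbb E\langle Xw,\eta\rangle/\sqrt d=0$ and $\mathbb E\|\eta\|^2=(1+\beta)K$. Add $\psi U=\mathbb E\langle Q\eta,\psi\eta\rangle$ to both sides and use Cauchy–Schwarz:

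$$\Big(\frac1{1+\beta}+\psi-C\delta\Big)U\le Cr+\sqrt U\Big(\sqrt{K\psi(1+(1+\beta)\psi)}+C\sqrt{\gamma K}\Big).$$

Hence $\sqrt{U/K}\le(1+C\delta)(1+\beta)\sqrt{\varphi(\psi)}+C\sqrt\gamma$. Square this, and use (10) together with $\varphi((1+\delta)s+s')\le(1+\delta)\varphi(s)+s'$. ∎

The next lemma says that the unknown part of $\eta$ contributes very little to the score that can be passed on. The trivial bound on its left side has order $Kd$.

**Lemma 4.** *Let block $\tau$ contain $c$. Let $\omega$ be a discrete function of $(v,y,A)$ with entropy at most $\gamma K$, and let $\mathcal B$ be generated by $(\Pi_\tau,v,y,A_{[N]\setminus c},\omega)$. There is a function $Q$ of $(\Pi_{\tau-1},y,A_O,X)$, with $0\preceq Q\preceq I_K$ and ${\rm tr}\,Q\le r$, such that*

$$\mathbb E\big\|\mathbb E[Z^T(I-Q)\eta\mid\mathcal B]\big\|^2\le CK\big(\mathbb E\,\eta^TQ\eta+\gamma K\big).$$

*Proof.* Put $m=\sqrt\beta/(1+\beta)$ and $\xi=m\eta+g'/\sqrt{1+\beta}$, where $g'$ is a fresh standard Gaussian vector. Then $\xi\sim\mathcal N(0,I_K)$. Let

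$$D=(\Pi_\tau,y,A_O),\qquad F=(v,A_E,\omega,\xi).$$

Given $(X,D)$, draw independent copies $F^1,\dots,F^r$ from the conditional law of $F$. Let $Q_j$ project onto the span of $\xi^1,\dots,\xi^{j-1}$, and set

$$Q=\frac1r\sum_{j=1}^r\mathbb E[Q_j\mid X,D].$$

Block $\tau$ lies in $O\cup c$, so $Q$ has the required measurability.

*Step 1: information in the copies.* Let $\nu$ be the standard Gaussian law on $K\times d$ matrices. The divergence of the law of $X$ given $v$ from $\nu$ is $I_0=\frac K2(\beta-\ln(1+\beta))$. By Lemma 1,

$$I(X;v,A_E\mid D)\le I(X;v,A_E\mid y,A_O)\le I_0.$$

Adding $\omega$ costs at most $\gamma K$. Adding $\xi$ costs at most $\frac K2\ln(1+\beta)$, the difference between its differential entropy and that of its noise. So $I(X;F\mid D)\le\beta K/2+\gamma K$. The chain rule and the conditional independence of the copies give

$$\mathbb E\,{\rm KL}\big({\rm law}(X\mid D,F^1,\dots,F^r)\,\|\,\nu\big)\le I_0+\bar S+r(\beta K/2+\gamma K). \tag{11}$$

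*Step 2: a test matrix.* Let $\phi\perp u$ be $\mathcal B$-measurable, and let $\phi^j$ be its value at $(D,F^j)$. Define

$$\Theta=\sum_{j=1}^r(I-Q_j)\xi^j\,(\sqrt\beta\,u^j+\phi^j)^T.$$

The vectors $(I-Q_j)\xi^j$ are mutually orthogonal, so

$$\tfrac1r\mathbb E\|\Theta\|_F^2\le\beta K+\mathbb E\|\xi\|^2\|\phi\|^2.$$

Given $(X,D)$, the projector $Q_j$ is independent of $F^j$. Therefore, with $U=\mathbb E\,\eta^TQ\eta$ and $\mu=\mathbb E[Z^T(I-Q)\eta\mid\mathcal B]$,

$$\tfrac1r\mathbb E\langle\Theta,X\rangle=m\,\mathbb E\langle(I-Q)\eta,\sqrt\beta\,\eta+Z\phi\rangle=\beta K-\kappa U+m\,\mathbb E\langle\mu,\phi\rangle.$$

By Donsker–Varadhan, $\mathbb E\langle\Theta,X\rangle-\frac12\mathbb E\|\Theta\|_F^2$ is at most the right side of (11). The terms $\beta K/2$ cancel, and (6) leaves

$$m\,\mathbb E\langle\mu,\phi\rangle-\tfrac12\mathbb E\|\xi\|^2\|\phi\|^2\le\kappa U+C\gamma K.$$

Choose $\phi=m\mu/(2K)$. Since $\|\xi\|^2\le2K$ except with probability $e^{-\Omega(K)}$, the left side is at least $m^2\mathbb E\|\mu\|^2/(4K)-o(1)$. ∎

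### A.3 Summing over Classes

**Lemma 5.** *Let $P$ be admissible with $|P|\le\delta d-\Delta$. Let $\mathcal C$ be the set of classes outside $P$ that occur in the first $\ell$ blocks. For $c\in\mathcal C$, let $\tau_c\le\ell$ be the last of these blocks that contains $c$. Then*

$$\Psi(\ell,P)\le(1+C\delta)\Big[s_0+\frac{\rho K}N\sum_{c\in\mathcal C}\varphi\big(\Psi(\tau_c-1,P\cup\Gamma(c))\big)\Big]+\frac{C\gamma}\delta.$$

*Proof.* Fix a projector $R$ as in the definition of $\Psi(\ell,P)$. Put $H=H_P$ and $w=H(\sigma_0+\sum_{c\in\mathcal C}\sigma_c)$. Unread samples outside $P$ are independent of $\mathcal G(\ell,P)$ given $v$. Hence $\|R(w_P-w)\|_{L^2}\le C\sqrt r$.

*Step 1: announce the projections.* Choose a $\mathcal G(\ell,P)$-measurable orthonormal basis of the range of $R$. Let $\omega_c$ list the coordinates of $RH\sigma_c$, rounded to $d^{-2}\mathbb Z$. These coordinates have polynomial second moments, so $\omega_c$ has entropy at most $Cr\ln d\le\gamma K$.

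Let $\hat w$ be $RH\sigma_0$ plus the sum of the rounded vectors. It lies in the range of $R$, and $\|\hat w-Rw\|\le1$.

Let $\mathcal B_c$ be generated by $(\Pi_{\tau_c},v,y,A_{[N]\setminus c},\omega_c)$. Blocks $\tau_c+1,\dots,\ell$ avoid $c$. So $\mathcal B_c$ determines $\Pi_\ell$, $R$, every $\omega_{c'}$, and $\hat w$.

*Step 2: replace the scores.* Take $Q_c$ from Lemma 4 with $O=P\cup\Gamma(c)$. With $Z_c,\eta_c$ as in Section A.2, set

$$\hat\eta_c=Q_c\eta_c,\qquad e_c=\frac\kappa{\sqrt d}\,\mathbb E[Z_c^T(\eta_c-\hat\eta_c)\mid\mathcal B_c],\qquad Y_c=\frac\kappa{\sqrt d}Z_c^T\hat\eta_c+e_c.$$

Then $\mathbb E[Y_c\mid\mathcal B_c]=\mathbb E[\sigma_c\mid\mathcal B_c]$. For $Y=H(\sigma_0+\sum_cY_c)$, this gives $\mathbb E\langle\hat w,Rw\rangle=\mathbb E\langle\hat w,w\rangle=\mathbb E\langle\hat w,Y\rangle$. By Cauchy–Schwarz,

$$\|Rw_P\|_{L^2}\le\|Y\|_{L^2}+C\sqrt r. \tag{12}$$

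Put $U=\sum_c\mathbb E\,\eta_c^TQ_c\eta_c$, and stack the $\hat\eta_c$ into a vector $\hat\eta$. Then $\mathbb E\|\hat\eta\|^2\le U$. Lemma 4 gives

$$\frac\Delta K\sum_c\mathbb E\|e_c\|^2\le C\frac\Delta d(U+\gamma d)=o(1)\,(U+\gamma d). \tag{13}$$

*Step 3: nonadjacent classes are orthogonal.* Let $c\ne c'$ be nonadjacent. Let $\mathcal B$ be generated by $v$, $y$, the samples outside $c\cup c'$, $\Pi_\ell$, and all the announcements $\omega$. No block or announcement uses both $A_c$ and $A_{c'}$. By Lemma 1, these two matrices are independent given $\mathcal B$.

The vectors $\sigma_c$ and $Z_c^T\hat\eta_c$ are determined by $\mathcal B$ and $A_c$, while $\mathcal B_c$ is generated by $\mathcal B$ and $A_{c'}$. Thus $e_c$ is $\mathcal B$-measurable, and $\mathbb E[Y_c\mid\mathcal B]=\mathbb E[\sigma_c\mid\mathcal B]$. The same holds for $c'$. Using conditional independence twice,

$$\mathbb E\langle HY_c,HY_{c'}\rangle=\mathbb E\langle H\sigma_c,H\sigma_{c'}\rangle=0.$$

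The last equality holds because the two scores are independent and centered given $(v,A_P)$. Conditioning on $\mathcal B_c$ likewise gives $\mathbb E\langle H\sigma_0,HY_c\rangle=0$.

Write $c\simeq c'$ for equal or adjacent classes. By (9),

$$\mathbb E\|Y\|^2\le(1+C\delta)s_0d+\sum_{c\simeq c'}\mathbb E\langle HY_c,HY_{c'}\rangle. \tag{14}$$

*Step 4: adjacent classes are nearly orthogonal.* Index a matrix $\mathsf M$ by the samples of $\mathcal C$. Its entry is 1 when the two classes satisfy $c\simeq c'$, and 0 otherwise. Each row has at most $\Delta$ ones. The part of the sum in (14) that contains no $e_c$ equals $\kappa^2\,\mathbb E\,\hat\eta^T\mathsf G\hat\eta$, where $\mathsf G_{ii'}=\mathsf M_{ii'}z_i^TH^2z_{i'}/d$.

We bound this masked Gram matrix as in [Chen *et al.*, 2012]. Given $(v,A_P)$, diagonalize $P_uH^2P_u$ on $u^\perp$, with eigenvalues $\lambda_j\le C$. Then

$$\mathsf G=\frac1d\sum_{j=1}^{d-1}\lambda_jD_j\mathsf MD_j,$$

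where the $D_j$ are independent diagonal matrices with standard Gaussian entries. Set to zero all entries of the $D_j$ that exceed $\ln d$ in absolute value. This changes $\mathsf G$ with superpolynomially small probability.

After truncation, the mean of $\mathsf G$ lies between $0$ and $(1+C\delta)I$. Each summand has norm at most $R_0=C\Delta\ln^2d/d$. By sign symmetry, $\mathbb E(D_j\mathsf MD_j)^2$ is diagonal with entries at most $3\Delta$, so the matrix variance is at most $V_0=C\Delta/d$.

The matrix Bernstein inequality [Tropp, 2012] bounds the probability of a deviation $t$ in operator norm by $2N\exp(-t^2/(2V_0+2R_0t))$. Take $t=1/\ln d$. Then $\|\mathsf G\|\le1+C\delta$, except with superpolynomially small probability.

Each class is related by $\simeq$ to at most $\Delta/K$ classes. By Cauchy–Schwarz, the terms of the sum in (14) that contain some $e_c$ total, before taking expectations, at most

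$$C\frac{\|A\|}{\sqrt d}\,\|\hat\eta\|\Big(\frac\Delta K\sum_c\|e_c\|^2\Big)^{1/2}+C\frac\Delta K\sum_c\|e_c\|^2.$$

We have $\|A\|\le C\sqrt d$ except with exponentially small probability. Combining these bounds with (13) gives

$$\mathbb E\|Y\|^2\le(1+C\delta)(s_0d+\kappa^2U)+C\gamma d.$$

Bound each term of $U$ by Lemma 3, substitute into (12), and use $\beta^2N/d\to\rho$. ∎

### A.4 Completing the Proofs

Each application of Lemma 5 reveals up to $\Delta$ more samples, so we stop the recursion at depth $J=\lceil\ln d\rceil$. Note that $J\Delta=o(d)$.

For $0\le j\le J$, let $\Psi_j(\ell)$ be the maximum of $\Psi(\ell,P)$ over admissible $P$ with $|P|\le|P_0|+j\Delta$. Let $\bar s_t$ be the sequence (4) with parameters

$$\bar s_0=(1+C\delta)s_0+C\gamma/\delta,\qquad\bar\rho=(1+C\delta)\rho.$$

Let $\tau_i(\ell)$ be the last block up to $\ell$ that contains $i$, or $0$ if there is none. For $j<J$, Lemma 5 gives

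$$\Psi_j(\ell)\le\bar s_0+\frac{\bar\rho}N\sum_{i:\,\tau_i(\ell)\ge1}\varphi\big(\Psi_{j+1}(\tau_i(\ell)-1)\big).$$

We claim that

$$\Psi_j(\ell)\le\bar s_{\min(\ell b,M)}+C\,\frac{(\bar\rho\ell b/N)^{J-j}}{(J-j)!}.$$

This holds for $j=J$ because $\Psi\le C$. To pass from $j+1$ to $j$, substitute the claim and use that $\varphi$ is increasing and 1-Lipschitz. The $\bar s$ terms are bounded by (4), since $\bar s$ is nondecreasing and a read in block $\tau$ occurs after time $(\tau-1)b$. At most $b$ samples have a given positive value of $\tau_i(\ell)$. The error terms are therefore bounded by a left Riemann sum for the integral of an increasing power, which proves the claim.

For $j=0$ and $\ell=L$, the error is at most $C(2e\bar\rho T/J)^J\le C/d$. Lemma 2 yields

$$\mathbb E\langle\hat x,u\rangle^2\le\frac{\bar s_M}{1+\bar s_M}+\frac C{\sqrt d}.$$

The positive last-read times in (4) are distinct, so the discrete Gronwall inequality gives

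$$0\le\bar s_M-s_M\le C(\delta+\gamma/\delta)e^{\bar\rho T},\qquad\bar s_M\le\bar s_0e^{\bar\rho T}.$$

For Theorem 1, use the first bound, let $d\to\infty$, and then let $\delta\to0$. For Theorem 4, fix $\delta$ and use the second bound, which gives $\bar s_M\le d^{-\chi/10+o(1)}$. The assertion about $x^*$ follows from the next lemma.

**Lemma 6.** *If $\rho>1$, every unit vector $\hat x=\hat x(A,y)$ satisfies*

$$\big|\mathbb E\langle\hat x,u\rangle^2-q_\infty\mathbb E\langle\hat x,x^*\rangle^2\big|\le C\sqrt{s_0}+o(1).$$

*Proof.* Let $\Omega=(1+\beta N/d)I-\kappa G_{[N]}$. By (3), its smallest eigenvalue on $(x^*)^\perp$ tends in probability to $(\sqrt\rho-1)^2/(1+\beta)>0$. On the event that it exceeds half this limit, put $x_\perp=\hat x-\langle\hat x,x^*\rangle x^*$, and solve $\Omega x'=x_\perp$ with $x'\perp x^*$. Otherwise put $x_\perp=x'=0$. In both cases $\|x'\|\le C$.

Apply (7) with $B=x'x_\perp^T$ and use (8). For $U=\mathbb E\langle x_\perp,v\rangle^2$, this gives $U\le C+C\sqrt U(1+\sqrt{s_0d})$. Hence $\langle\hat x,u\rangle$ differs from $\langle\hat x,x^*\rangle\langle x^*,u\rangle$ by at most $C\sqrt{s_0}+o(1)$ in $L^2$. Now use the second limit in (3). ∎

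## B Proof of Theorem 2

We use the state evolution theorem for AMP [Bayati and Montanari, 2011; Javanmard and Montanari, 2013], in the form with memory and a planted rank-one term given by [Celentano *et al.*, 2020]. Only its linear case is needed.

**State evolution.** *Write $A=\sqrt{\beta/d}\,\xi v^T+W$, with $\xi$ and $W$ standard Gaussian. Give the rows data-independent labels from a finite set, with convergent frequencies. Let $x_\ell$ be a fixed linear combination of $y,z^1,\dots,z^\ell$, with coefficient $\mathsf c_{\ell j}$ on $z^j$. Let $(f_\ell)_i$ be a linear combination of $w^1_i,\dots,w^\ell_i$ determined by the label of $i$, with limiting average coefficient $\mathsf b_{\ell j}$ on $w^j_i$. Define*

$$w^\ell=\frac{Ax_{\ell-1}}{\sqrt d}-\sum_{j<\ell}\mathsf c_{\ell-1,j}f_j,\qquad z^\ell=\frac{A^Tf_\ell}{\sqrt d}-\alpha\sum_{j\le\ell}\mathsf b_{\ell j}x_{j-1}.$$

*For a fixed number of steps, the joint empirical laws of the coordinates converge in probability in the quadratic Wasserstein distance. In the limiting laws,*

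$$w^\ell=\sqrt\beta\,\mathbb E[x_{\ell-1}v]\,\xi+\mathcal N(0,\mathbb Ex_{\ell-1}^2),\qquad z^\ell=\alpha\sqrt\beta\,\mathbb E[f_\ell\xi]\,v+\mathcal N(0,\alpha\mathbb Ef_\ell^2).$$

*The first noise is independent of $\xi$ and the label. The second is independent of $(v,y)$.*

Take any sequence of deterministic orders, and label each sample by the set of blocks containing it. The number of blocks is bounded. It suffices to argue along subsequences on which this number is constant and the label frequencies converge.

Choose $x_0=\sqrt{s_0}\,y$ and $x_\ell=\sqrt{s_0}\,y+\sqrt\beta\,z^\ell$. Let $(f_\ell)_i=\lambda_\tau w_i^\tau/\sqrt\beta$ when $\tau=\tau_i(\ell)\ge1$, and let $(f_\ell)_i=0$ otherwise. With $\theta=\sqrt\beta f_\ell$, this is Algorithm 1, up to $o(1)$ changes in finitely many coefficients. The coordinate $w_i^\ell$ is needed only when $i$ is in block $\ell$.

We show by induction that $x_\ell=\hat s_\ell v+\mathcal N(0,\hat s_\ell)$ in the limiting law. This holds for $\ell=0$. Consider a label with last block $\tau$, and write $s=\hat s_{\tau-1}$. Then

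$$w^\tau=\sqrt\beta\,s\,\xi+\mathcal N(0,s(1+s)).$$

For this label, both $\mathbb E[f_\ell\xi]$ and $\mathbb Ef_\ell^2$ equal $\beta\varphi(s)$. Averaging over labels shows that the signal coefficient and the noise variance of $\sqrt\beta z^\ell$ both equal $\hat s_\ell-s_0$. This completes the induction. Therefore $\langle\hat x,u\rangle^2-\hat s_L/(1+\hat s_L)\to0$ in probability.

The sequence (4) changes by at most $\rho b/N$ within a block. Hence $\epsilon_\ell=|s_{\min(\ell b,M)}-\hat s_\ell|$ satisfies $\epsilon_\ell\le\rho^2b/N+(\rho b/N)\sum_{j<\ell}\epsilon_j$, with $\epsilon_0=0$. It follows that

$$\epsilon_\ell\le\rho^2e^{\rho T}b/N. \tag{15}$$

This gives the stated accuracy. Random orders follow by conditioning.

The algorithm stores $O(N+Ld)$ numbers. It consists of boundedly many linear steps, each of bounded norm when $\|A\|=O(\sqrt d)$. Rounding to multiples of $d^{-3}$ and clipping at $\pm d$ thus changes the output by $o(1)$ in probability. The $o(1)$ changes of coefficients are harmless for the same reason. So $O(d\log d)$ bits suffice. ∎

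## C Proof of Theorem 3

**Part (a).** Equation (5) has a unique solution because $k$ is bounded and $\varphi$ is Lipschitz. The solution is Lipschitz in $t$, since $t\mapsto k(t,\cdot)\mathbf 1_{[0,t]}$ is Lipschitz in $L^1$.

Cut $[0,t]$ into intervals of length $h=t/L$. For each of the three orders, the fraction of samples with $\tau_i(\ell)=j$ tends in probability to $\int_{(j-1)h}^{jh}k(\ell h,\tau)\,d\tau$. This follows from Chebyshev's inequality, because the block memberships of two distinct samples are asymptotically independent.

So $\hat s_\ell$ tends to the left-endpoint discretization of (5). By Gronwall's inequality, that discretization is within $O(h)$ of $s(\ell h)$. Use (15) and let $h\to0$. As a limit of nondecreasing functions, $s$ is nondecreasing.

**Part (b).** Put $s_\infty=(\rho-1)/(1+\beta)$. The map $\rho\varphi$ has fixed points $0$ and $s_\infty$, with slopes $\rho$ and $1/\rho$. Also $q_\infty=s_\infty/(1+s_\infty)$.

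Let $t(z)$ be the first time at which $s\ge z$. Since $\sqrt{s_0}=o(\varepsilon)$, part (a), Theorems 1 and 2, and Lemma 6 give

$$t(s_\infty-C\varepsilon)\le T^*\le t(s_\infty-\varepsilon/C).$$

For WR, equation (5) is $s'=s_0+\rho\varphi(s)-s$. The function $\rho\varphi(s)-s$ is positive on $(0,s_\infty)$, with endpoint slopes $\rho-1$ and $1/\rho-1$. Separating variables proves the formula.

For RR and SO, and $t\ge2$, the kernel $k(t,\cdot)$ is a probability density on $[t-2,t]$. Write $\mathcal K$ for the corresponding integral operator. For each $a\ne1$, the equation $E_a=a\mathcal KE_a$ has a positive solution of order $e^{\Lambda(a)t}$. For SO, take $E_a(t)=e^{\Lambda(a)t}$. For RR, put

$$f(\theta)=1+(a-1)e^{a\theta}>0\qquad(0\le\theta\le1).$$

Direct integration gives

$$\int_0^1f=\frac{f(1)}{f(0)}=e^{\Lambda_{\rm RR}(a)},\qquad f(\theta)=a\Big(\int_0^\theta f+1-\theta\Big). \tag{16}$$

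So $E_a(j+\theta)=e^{j\Lambda_{\rm RR}(a)}f(\theta)$, for integers $j$, is a solution.

Gronwall's inequality now gives a comparison principle. A function with $F\le a\mathcal KF$ stays below any multiple of $E_a$ that bounds it on the preceding interval of length 2. The reverse statement holds when $F\ge a\mathcal KF$.

Fix a small $\varsigma>0$. The constants below may depend on $\varsigma$.

- *Initial phase.* On $[0,2]$ we have $s=\Theta(s_0)$. The function $F=s+s_0/(\rho-1)$ satisfies $F\le\rho\mathcal KF$. Until $t(\varsigma)$, we also have $s\ge a_1\mathcal Ks$, where $a_1=\rho\varphi(\varsigma)/\varsigma$. So, up to additive constants, $t(\varsigma)$ lies between $\ln(1/s_0)/\Lambda(\rho)$ and $\ln(1/s_0)/\Lambda(a_1)$.
- *Middle phase.* Monotonicity gives $s(t+2)\ge\rho\varphi(s(t))$. Thus $t(s_\infty-\varsigma)-t(\varsigma)=O(1)$.
- *Final phase.* By concavity, $F=s_\infty-s+\rho s_0/(\rho-1)$ satisfies $F\ge\rho^{-1}\mathcal KF$. From time $t(s_\infty-\varsigma)+2$ until $s$ reaches $s_\infty$, we have $s_\infty-s\le a_2\mathcal K(s_\infty-s)$, where $a_2=\rho\varphi'(s_\infty-\varsigma)$. Since $s_0=o(\varepsilon)$, the length of this phase lies between $\ln(1/\varepsilon)/|\Lambda(1/\rho)|$ and $\ln(1/\varepsilon)/|\Lambda(a_2)|$, up to additive constants.

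Let $\varepsilon\to0$ and then $\varsigma\to0$. Since $a_1\to\rho$, $a_2\to1/\rho$, and $\Lambda$ is continuous, the formula follows.

**Part (c).** The function $\Phi(x)=(e^x-1)/x$ is strictly increasing, and

$$e^{\Lambda_{\rm RR}(a)}-1=(a-1)\Phi(a),\qquad e^{\Lambda_{\rm WR}(a)}-1=(a-1)\Phi(a-1).$$

Both rates have the sign of $a-1$, so $|\Lambda_{\rm WR}|<|\Lambda_{\rm RR}|$.

Next, $f'=a(f-1)$. By (16) and the strict form of Jensen's inequality,

$$\Lambda_{\rm RR}=\int_0^1\frac{f'}f=a\Big(1-\int_0^1\frac1f\Big)<a\big(1-e^{-\Lambda_{\rm RR}}\big).$$

The strictly convex function $x-a(1-e^{-x})$ is negative exactly between its roots $0$ and $\Lambda_{\rm SO}$. Hence $|\Lambda_{\rm RR}|<|\Lambda_{\rm SO}|$. ∎
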